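# Does the Likelihood-Ratio LASSO Discard Noisy Copies of a Feature?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The S-RoLLR classifier of Liu and Huang (2026) runs an $L_1$-penalized logistic regression on marginal log-likelihood ratios, and it provably discards features that are independent of the class label. We ask whether it also discards a noisy copy of an informative feature, which by Blackwell's theorem is never more useful than the original. With one original feature we obtain an exact criterion. All copies are discarded, for all priors and penalties, if and only if the Kullback–Leibler divergence in each direction and the max-divergence in the opposite direction sum to at most 2. With $s$ conditionally independent originals, the largest range of the log-likelihood ratios that guarantees this property has order exactly $s^{-1/3}$. Only two-valued likelihood ratios are safe for every $s$. A single copy never displaces its original from the selected model, but two copies can.

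*Key words and phrases:* Blackwell order, data processing, irrepresentable condition, LASSO, likelihood ratio.

## 1. Introduction

Data sets often record one quantity several times. A measurement may appear next to a rounded version, a threshold indicator, or a reading from a cheaper instrument. Such a copy is associated with the class label but adds nothing to the original, so a parsimonious classifier should drop it. Two lines of research bear on whether a penalized classifier does so.

The first line fits each feature separately and then combines the fits. Fan et al. (2016) applied penalized logistic regression to estimated marginal log-likelihood ratios; see also Terner et al. (2025). Liu and Huang (2026) estimate these ratios within the heavy-tailed two-piece scale (TPSC) family. They prove that the resulting method, S-RoLLR, selects features consistently without an irrepresentable condition, provided that the features are independent given the label. The guarantee for the related uniLasso (Chatterjee et al., 2025) requires small marginal effects outside the support. These selection results do not cover copies, whose marginal effects can be almost as large as those of the originals.

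The second line allows dependence through the irrepresentable condition (Zhao and Yu, 2006; Ravikumar et al., 2010). For logistic regression this condition is usually assumed, and Bento and Montanari (2009) showed that it can fail in Ising models on graphs with cycles. It does not by itself say which feature distributions are safe.

Likelihood-ratio features suggest that copies might be excluded automatically. A copy is dominated by its original in every decision problem (Blackwell, 1953), and so has no smaller optimal logistic risk (Nguyen et al., 2009). Moreover, the transformation puts both features on the same scale of evidence. In this paper we determine when the penalized fit respects this ordering, uniformly over all ways of producing a copy. To our knowledge the question has not been studied.

Section 2 sets up the problem, and Section 3 presents the main results. Section 4 works out three examples. Section 5 carries the results over to estimated transformations, and Section 6 discusses their scope. Proofs are in Appendices A–F.

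## 2. Methodology

### 2.1 Sources and copies

Let $Y\in\{0,1\}$ have prior probabilities $\pi_0,\pi_1>0$, and put $\alpha=\log(\pi_1/\pi_0)$. We write $P_k$ and $E_k$ for probability and expectation given $Y=k$, and $\sigma(u)=1/(1+e^{-u})$. We consider finitely many features under the following conditions.

- **(C1)** The features form $s$ blocks that are independent given $Y$. Block $j$ contains a feature $X_j$, called its *source*, that is not independent of $Y$. The other members of the block, called *copies* of $X_j$, are jointly independent of $Y$ given $X_j$.
- **(C2)** The marginal log-likelihood ratios, $T_j=\log\{f_{j1}(X_j)/f_{j0}(X_j)\}$ for a source and $T_W$ for a copy $W$, have finite second moments in both classes. Each copy $W$ of $X_j$ has $P(T_W\ne T_j)>0$.

Condition (C1) relaxes the naive Bayes assumption. It covers tree-structured graphical models with $Y$ as a vertex, where the sources are the neighbors of $Y$. An independent noise feature can be counted as a copy with $T_W=0$. The last part of (C2) only excludes duplicate columns.

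The true log-odds are $\eta^*=\alpha+\sum_jT_j$, and we put $\pi^*=\sigma(\eta^*)$. Logistic regression on the transformed features is therefore correctly specified, with coefficient one on each source and zero on each copy. A copy is linked to its source by

$$E_0(e^{T_j}\mid W)=e^{T_W}. \tag{2.1}$$

In particular, $T_W$ lies in the smallest closed interval containing the support of $T_j$. We call the length of this interval the *range* of the source.

### 2.2 The population path

The population version of S-RoLLR minimizes

$$E\{\log(1+e^{\eta})-Y\eta\}+\lambda\|\beta\|_1,\qquad \eta=\beta_0+\sum_j\beta_jT_j+\sum_W\beta_WT_W, \tag{2.2}$$

with $\beta_0$ unpenalized. The path is **copy-free** if, for every $\lambda>0$, every minimizer has $\beta_W=0$ for all copies $W$.

Let $\eta_\lambda$ be the minimizing predictor when only the sources are allowed, and define the score $g(V)=E[\{Y-\sigma(\eta_\lambda)\}V]$. Let $P_*$ be the law of the features reweighted by $\pi^*(1-\pi^*)$, so that $dP_*\propto\sigma(\eta^*)\,dP_0$. The *index* $\iota(W)$ is the sum of the slopes in the least squares regression of $T_W$ on $(1,T_1,\dots,T_s)$ under $P_*$.

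**Proposition 1.** *Assume (C1)–(C2). If $|g(T_W)|<\lambda$ for all copies, no minimizer of (2.2) uses a copy. If $|g(T_W)|>\lambda$ for some copy, every minimizer uses a copy. Moreover, $g(T_W)/\lambda\to\iota(W)$ as $\lambda\to0$.*

This is the standard Karush–Kuhn–Tucker (KKT) criterion, and $|\iota(W)|<1$ is the irrepresentable condition. Our task is to decide when these inequalities hold for all possible copies.

## 3. Theoretical Properties

Conditions (C1)–(C2) are assumed throughout.

### 3.1 One source

Let $s=1$ and drop the index $j$. Write $D_{\rm KL}(f_1\|f_0)=E_1T$ and $D_\infty(f_1\|f_0)=\operatorname{ess\,sup}T$, and define the reverse divergences by exchanging the classes.

**Theorem 1.** *Suppose that the support of $T$ is an interval.*

*(a) For a given prior, every copy has $|\iota(W)|<1$ if and only if*

$$(T-E_*T)(2\pi^*-1)\le2\quad\text{almost surely}. \tag{3.1}$$

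*If (3.1) fails, some copy has $\iota(W)>1$.*

*(b) The path is copy-free for every prior and every collection of copies if and only if*

$$D_{\rm KL}(f_0\|f_1)+D_\infty(f_1\|f_0)\le2\quad\text{and}\quad D_{\rm KL}(f_1\|f_0)+D_\infty(f_0\|f_1)\le2. \tag{3.2}$$

*Both sufficiency statements hold without the assumption on the support.*

The left sides of (3.2) are the Jeffreys divergence with one of its two terms replaced by a max-divergence. They are infinite for an unbounded likelihood ratio, however weak the source may be.

The failure has a simple explanation. Pooling two values of the source raises the evidence assigned to the less extreme value and lowers the evidence assigned to the more extreme one. Far from the decision boundary, the logistic residual is much larger at the less extreme value. The pooled feature can then have the higher score even though it carries less information.

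### 3.2 The effect of weak sources

In a model with one source and a copy $W$, denote the index by $\iota_0$. Let $\varrho$ be the residual from regressing $\pi^*$ on $(1,T)$ under $P_*$, and put

$$\kappa=E_*(\varrho\,T_W). \tag{3.3}$$

**Theorem 2.** *(a) Add $m$ further sources to this model, each of range at most $\epsilon$. For fixed $m$,*

$$\iota(W)\to\iota_0-m\kappa\quad\text{as }\epsilon\to0 .$$

*(b) If the support of $T$ has at least four points, then for every prior some threshold copy $W=\mathbb 1(T>t)$ has $\kappa\neq0$. Hence $|\iota(W)|>1$ after finitely many weak sources are added. If the support has three points, the same holds for some prior.*

*(c) If $T_j$ takes only two values, every copy of $X_j$ has $|\iota(W)|<1$ and $|g(T_W)|<\lambda$ for all $\lambda>0$, whatever the other sources are.*

Part (a) reveals a discontinuity. A pure noise feature leaves the index unchanged, but an arbitrarily weak informative feature shifts it by about $-\kappa$, and these shifts accumulate. Part (c) uses the familiar fact that every function of a binary variable is affine. Part (b) shows that no other source has this protection.

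### 3.3 Many sources

Let $M_s$ be the supremum of those $M$ for which every model with at most $s$ sources, each of range at most $M$, has a copy-free path. The prior, the feature distributions, and the number and form of the copies are unrestricted.

**Theorem 3.** *We have $M_1=2$, and there are absolute constants $c_1,c_2>0$ such that*

$$c_1s^{-1/3}\le M_s\le c_2s^{-1/3}\quad\text{for all }s\ge1 .$$

*If all ranges are at most $c_1s^{-1/3}$, then also $|\iota(W)|<1$ for every copy.*

Sources of range $M$ can have total Jeffreys divergence of order $sM^2$. At the threshold this grows like $s^{1/3}$. The positive half of Theorem 3 thus covers models whose Bayes risk tends to zero, where the logistic loss is far from quadratic. It needs no eigenvalue condition and no lower bound on the strength of a source.

### 3.4 Can copies replace their source?

Selecting a copy is more harmful if the source is lost in the process.

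**Theorem 4.** *(a) If a source has exactly one copy, every minimizer of (2.2) that uses the copy also uses the source.*

*(b) There is a model with one source and two copies, and a $\lambda>0$, at which every minimizer uses both copies and omits the source.*

In (b), the omitted feature is on its own sufficient for $Y$.

## 4. Three Case Studies

### 4.1 Heavy-tailed sources

For a TPSC source, $T$ is a continuous function of $X$, so its support is an interval. It is bounded exactly when the two classes have the same degrees of freedom. With unequal degrees of freedom, (3.1) therefore fails for every prior.

For two unit-scale Cauchy laws a distance $\Delta$ apart, $D_\infty=2\operatorname{arsinh}(\Delta/2)$, and $D_{\rm KL}=\log(1+\Delta^2/4)$ (Chyzak and Nielsen, 2019). Condition (3.2) becomes

$$\Delta\le 2(e-1)/\sqrt{2e-1}\approx1.63 .$$

With balanced classes, (3.1) reads $T\tanh(T/2)\le2$, which holds for $\Delta$ up to about $3.02$.

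### 4.2 A measurement and its threshold indicator

Let the classes be balanced, $X\mid Y=k\sim N((k-\tfrac12)\Delta,1)$, and $W=\mathbb 1(X>0)$. Under $P_*$, the variable $T=\Delta X$ has density proportional to $\operatorname{sech}(t/2)e^{-t^2/(2\Delta^2)}$. Hence

$$\iota(W)=\frac{E_*|T|}{E_*T^2}\,\log\frac{\Phi(\Delta/2)}{\Phi(-\Delta/2)} .$$

This tends to $2/\pi$ as $\Delta\to0$ and grows like $\Delta^2$ as $\Delta\to\infty$. At small penalties, the indicator is discarded when the measurement is weak and selected when it is strong.

### 4.3 Measurement error within the TPSC family

Let the classes be balanced, let $X\mid Y=k$ be Cauchy with center $(k-\tfrac12)\Delta$ and unit scale, and let $W$ be $X$ plus independent standard Cauchy noise. As $\Delta\to0$, $T/\Delta\to2X/(1+X^2)$ and $T_W/\Delta\to2W/(4+W^2)$, boundedly.

Put $X=\tan(\vartheta/2)$, so that $\vartheta$ is uniform in the limit. The first limit equals $\sin\vartheta$. The conditional mean of the second given $X$ is

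$$\frac{2X}{9+X^2}=\frac14\sum_{r\ge1}\Big(-\frac12\Big)^{r-1}\sin r\vartheta .$$

Since $\sigma(T)=\tfrac12+T/4-T^3/48+O(\Delta^5)$, we have $\varrho/\Delta^3\to\sin(3\vartheta)/192$. Thus $\kappa/\Delta^4\to1/6144$.

By Theorem 2(a), for small $\Delta$ this copy is selected at small penalties once enough weak Cauchy sources are added. The number required is large, but every class-specific marginal in the example is exactly TPSC.

## 5. Extension to Estimated Transformations

S-RoLLR minimizes the empirical version of (2.2), based on $n$ independent observations, with estimated transformations $\hat T$ and penalty $\lambda_n$. We fix the model and impose one more condition.

- **(C3)** For every feature, the sample mean of $(\hat T-T)^2$ is $O_p(n^{-1})$.

This holds for correctly specified working families with $\sqrt n$-consistent estimators, provided that the log densities are Lipschitz in the parameter with a square-integrable envelope. For the TPSC family on a compact parameter set, a multiple of $1+\log(1+|x|)$ is such an envelope.

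**Theorem 5.** *Assume (C1)–(C3), $\lambda_n\to0$, and $\sqrt n\lambda_n\to\infty$. If all copies have $|\iota(W)|<1$, then S-RoLLR selects exactly the sources with probability tending to one. If some copy has $|\iota(W)|>1$, it selects a copy with probability tending to one.*

The proof adapts the usual argument of Zhao and Yu (2006). Liu and Huang (2026) use penalties of the form $\lambda_n=An^{-1/2}$. By a diagonal argument, the same conclusions then hold with asymptotic probability arbitrarily close to one when $A$ is large.

## 6. Discussion

The likelihood-ratio transformation removes the need for an irrepresentable condition on pure noise. For redundant features it does so only within the limits found here, which are exact for one source and exact in order for many. We have not identified the best constants in Theorem 3.

Our results concern correctly specified marginal ratios and the unstandardized penalty of Liu and Huang (2026). Theorem 5 keeps the dimension fixed. Misspecified marginals, and features derived from several sources at once, are not covered.

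## Appendix A. Preliminaries and Proof of Proposition 1

Write $\eta=\eta_\lambda$ and $D=\eta^*-\eta$. The joint likelihood ratio of all features is $\exp(\sum_jT_j)$, so

$$g(V)=\pi_1E_1\{\sigma(-\eta)V\}-\pi_0E_0\{\sigma(\eta)V\}=\pi_0E_0\{\sigma(\eta)(e^D-1)V\}. \tag{A.1}$$

The KKT conditions are $g(1)=0$ and $|g(T_j)|\le\lambda$, with $g(T_j)=\lambda\operatorname{sign}\beta_j$ if $\beta_j\ne0$. The first lets us define $R=\pi_1E_1\sigma(-\eta)=\pi_0E_0\sigma(\eta)$.

If $Z$ is nondegenerate with values in a compact interval $I$, and $F$ is continuously differentiable on $I$, then

$$\operatorname{Cov}\{Z,F(Z)\}=\operatorname{Var}(Z)F'(t)\quad\text{for some }t\in I. \tag{A.2}$$

Indeed, the covariance equals $\frac12E[(Z-Z')\{F(Z)-F(Z')\}]$ for an independent replicate $Z'$. This is a mean-value form of the zero-bias identity of Goldstein and Reinert (1997).

*Proof of Proposition 1.* The loss is strictly convex in the predictor, so all minimizers of (2.2) have the same predictor and the same scores. The first two claims follow from the KKT conditions.

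The source-only objective is strictly convex and coercive in $\theta=(\beta_0,\beta_1,\dots,\beta_s)$. Its minimizer $\theta_\lambda$ is continuous in $\lambda$ and tends to $\theta^\circ=(\alpha,1,\dots,1)$ as $\lambda\to0$. Let $\mathbf I$ be the Hessian of the loss at the true coefficients, let $S$ index the intercept and the sources, and put $e=(0,1,\dots,1)^\top$. Expanding the KKT equations gives $\theta_\lambda-\theta^\circ=-\lambda\mathbf I_{SS}^{-1}e+o(\lambda)$. Hence $g(T_W)/\lambda\to\mathbf I_{WS}\mathbf I_{SS}^{-1}e=\iota(W)$. ∎

## Appendix B. Proof of Theorem 1

For $b\in[0,1]$ and $c\in\mathbb R$, define

$$\varphi(z)=\sigma(c+bz)\,\frac{e^{(1-b)z}-1}{1-b},$$

read as $z\sigma(c+z)$ when $b=1$.

**Lemma 1.** *Let $I$ be an interval containing $0$. Suppose that either $I\subset[-2,2]$, or $b=1$ and $z\tanh\{(z+c)/2\}\le2$ on $I$. Then, for distinct $z,v\in I$,*

$$|\varphi(z)|\,(|z|-|v|)>\varphi(v)(e^{z-v}-1). \tag{B.1}$$

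*Proof.* Put $\psi(z)=e^{-z/2}\varphi(z)$. This is a positive multiple of $\sinh\{(1-b)z/2\}/\cosh\{(c+bz)/2\}$, with numerator $z$ when $b=1$. Inequality (B.1) is equivalent to

$$|\psi(z)|\,(|z|-|v|)>2\psi(v)\sinh\{(z-v)/2\}.$$

This inequality and the hypotheses are invariant under $(z,v,c,I)\mapsto(-z,-v,-c,-I)$. The case $v=0$ is immediate, so assume $v>0$.

We first show that, for $0<x<z\in I$,

$$2(\log\psi)'(x)\ge\tau:=\tanh\{(z-x)/2\}. \tag{B.2}$$

If $z\le2$, the bound $\coth u\ge1/u$ gives $2(\log\psi)'(x)\ge2/x-1\ge(z-x)/2\ge\tau$. If $z>2$, then $b=1$ and $\tanh\{(z+c)/2\}\le q:=2/z<1$. The subtraction formula for $\tanh$ gives

$$2(\log\psi)'(x)=\frac2x-\tanh\frac{x+c}2\ge\frac{q}{1-q(z-x)/2}-\frac{q-\tau}{1-q\tau}\ge\frac{\tau}{1-q\tau}\ge\tau .$$

This proves (B.2). In particular, $\psi$ increases on $I\cap[0,\infty)$. Four cases remain.

1. If $z>v$, integrating (B.2) gives $\psi(z)\ge\psi(v)\cosh\{(z-v)/2\}$. Now use $u\cosh u>\sinh u$ for $u>0$.
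2. If $0\le z<v$, then $\psi(z)(v-z)\le\psi(v)(v-z)<2\psi(v)\sinh\{(v-z)/2\}$.
3. If $z=-x$ with $0<x<v$, the definition of $\varphi$ gives $|\varphi(-x)|\le\varphi(x)$. By case 2, $|\varphi(-x)|(v-x)<\varphi(v)(1-e^{x-v})<\varphi(v)(1-e^{-x-v})$.
4. If $z\le-v$, the left side of (B.1) is nonnegative and the right side is negative. ∎

We apply the lemma with $z=T-t_0$ and $v=T_W-t_0$, for a constant $t_0$. By (2.1), the right side of (B.1) has mean zero under $P_0$. Since $P_0(z\ne v)>0$, whenever the lemma applies we obtain

$$|E_0\{\varphi(z)v\}|<E_0\{\varphi(z)z\}. \tag{B.3}$$

*Sufficiency in (a).* Take $b=1$, $t_0=E_*T$, and $c=\alpha+t_0$. Condition (3.1) says that $z\tanh\{(z+c)/2\}\le2$ on the support of $z$. This forces $z$ to be bounded. By monotonicity of $\tanh$, the inequality extends to all points between $0$ and a support point. Since $\iota(W)=E_0\{\varphi(z)v\}/E_0\{\varphi(z)z\}$, (B.3) gives the claim.

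*Necessity in (a).* With the same choices,

$$\varphi'(z)-\tfrac12\varphi(z)=\sigma(c+z)\big[1-\tfrac z2\tanh\{(z+c)/2\}\big].$$

If (3.1) fails, this is negative at an interior point $z_1$ of the support. Let $B=\{|z-z_1|\le h\}$, and let $W$ equal $X$ off $B$ and one new symbol on $B$.

Under $P_0(\cdot\mid B)$, let $z$ have mean $\bar z$ and variance $V>0$. Off $B$ we have $v=z$. On $B$, (2.1) gives $v=\bar z+V/2+O(hV)$. Therefore

$$E_0\{\varphi(z)(v-z)\}=P_0(B)\,V\,\{\tfrac12\varphi(z_1)-\varphi'(z_1)+O(h)\}.$$

This is positive for small $h$, so $\iota(W)>1$.

*Sufficiency in (b).* Write $\eta_\lambda=\beta_0+bT$. If $b=1$, then $g(1)=0$ forces $\eta_\lambda=\eta^*$ and $g(T)=0$, contrary to the KKT conditions. Hence $D=(1-b)z$, where $z=T-t_0$ for some $t_0$.

By (A.1), $g(T)=g(z)$ has the sign of $1-b$, so the KKT conditions give $0\le b<1$. With $c=\beta_0+bt_0$,

$$g(V)=\pi_0(1-b)E_0\{\varphi(z)V\}.$$

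Since $E_0\varphi(z)=0$ and $\varphi(z)\ge\sigma(c)z$, we have $t_0\ge E_0T$. Exchanging the classes gives $t_0\le E_1T$. Thus (3.2) implies $|z|\le2$. Now (B.3) yields $|g(T_W)|<g(T)\le\lambda$, and Proposition 1 applies.

*Necessity in (b).* Suppose that $\operatorname{ess\,sup}T-E_0T>2$. As $\alpha\to\infty$, $E_*T\to E_0T$ and $2\pi^*-1\to1$ pointwise. So (3.1) fails for some prior. By part (a) and Proposition 1, a copy is selected for all small $\lambda$. The other inequality in (3.2) is symmetric. ∎

## Appendix C. Proof of Theorem 2

From here on, when one source $l$ is under discussion, a superscript $t$ means that $T_l$ is replaced by the number $t$.

*(a)* Let $\rho=T_W-\gamma_0-\sum_l\gamma_lT_l$ be the regression residual under $P_*$ in the enlarged model, where $T_1=T$. Fix an added source $l$ and put $F(t)=E_0\{\sigma(\eta^{*t})\rho^t\}$. The normal equations give $\operatorname{Cov}_0\{T_l,F(T_l)\}=0$. By (A.2), $F'(t)=0$ for some $t$ in the interval of $T_l$. That is,

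$$\gamma_l=E_0\{\sigma'(\eta^{*t})\rho^t\}\big/E_0\sigma(\eta^{*t}). \tag{C.1}$$

Because $\sigma'\le\sigma$ and $\log\sigma$ is 1-Lipschitz,

$$|\gamma_l|\le e^{2\epsilon}(E_*T_W^2)^{1/2}+\epsilon|\gamma_l|.$$

So $\gamma_l$ stays bounded. Since $E_0e^{T_l}=1$, we have $|T_l|\le\epsilon$, and hence $\gamma_lT_l\to0$ uniformly.

The normal equations for $(\gamma_0,\gamma_1)$ therefore converge to those of the one-source model. Thus $\gamma_1\to\iota_0$, and $\rho$ converges in $L^2(P_0)$ to the one-source residual $\rho_0$. By (C.1),

$$\gamma_l\to E_*\{(1-\pi^*)\rho_0\}=-\kappa,$$

where the expectation is taken in the one-source model. Summing the slopes proves (a).

*(b)* A line meets the logistic curve in at most three points. Any three given points lie in the strictly concave part of $\sigma(\alpha+\cdot)$ when $\alpha$ is large. In either case of the statement, $\varrho$ is therefore a nonzero function of $T$. Hence $E_*\{\varrho\,\mathbb 1(T>t)\}\ne0$ for some $t$.

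For this $t$, the indicator $W$ is nondegenerate and $P_1(W=1)>P_0(W=1)$. So $T_W$ is a nonconstant affine function of $W$, and $\kappa\ne0$.

*(c)* Let $t_-<t_+$ be the values of $T_j$. The function $E_0(T_W\mid T_j)$ is affine in $T_j$, say with slope $a$. Hence $g(T_W)=a\,g(T_j)$ and $\iota(W)=a$.

Since $T_W\in[t_-,t_+]$, we have $|a|\le1$, and equality requires $T_W\in\{t_-,t_+\}$ almost surely. By (2.1) this would force $T_W=T_j$, which (C2) excludes. ∎

## Appendix D. Proof of Theorem 3

### D.1 The value of $M_1$ and the upper bound

A range of at most 2 implies (3.2). For $M>2$, let $Z$ have support $[0,M]$ under $P_0$, with $E_0Z<M-2$, and define $P_1$ by $T=Z-\log E_0e^Z$. Then (3.2) fails. By Theorem 1, $M_1=2$.

Now fix $\alpha\ne0$. Let $Z$ be uniform on $\{-1,0,1\}$ under $P_0$, and put $T=MZ/2-\log E_0e^{MZ/2}$ and $W=\mathbb 1(Z=1)$. As $M\to0$, the two values of $T_W$ differ by $3M/4+O(M^2)$, and

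$$\varrho=\sigma''(\alpha)M^2(Z^2-\tfrac23)/8+O(M^3).$$

Hence $\kappa=\sigma''(\alpha)M^3/96+O(M^4)$, while $|\iota_0|<1$ by Theorem 1(a).

Take $M=c_2s^{-1/3}$ with $c_2$ large. For all large $s$ we have $(s-1)|\kappa|>2$. By Theorem 2(a), adding $s-1$ sufficiently weak sources makes $|\iota(W)|>1$. The remaining values of $s$ are covered by $M_s\le2$, after enlarging $c_2$.

### D.2 The lower bound

Let all ranges be at most $M\le c_1s^{-1/3}$. Constants denoted by $C$ or implied by $O(\cdot)$ are absolute, and $c_1$ is taken small enough relative to them. Let $I_l\subset[-M,M]$ be the smallest closed interval containing the support of $T_l$.

We work with the source-only solution. For $t\in I_l$, define

$$\varphi_l(t)=\pi_1e^tE_1\sigma(-\eta^t)-\pi_0E_0\sigma(\eta^t)=\pi_0E_0\{\sigma(\eta^t)(e^{D^t}-1)\}.$$

By (A.1) and (C1), $g(V)=E_0\{\varphi_l(T_l)V\}$ for every function $V$ of block $l$. In particular, $E_0\varphi_l(T_l)=0$. The aim is to show that $\varphi_l$ is nearly affine.

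**Step 1: $0\le\beta_l\le10$ for all $l$ and all $\lambda$.**

Suppose first that $0<\|\beta\|_\infty\le M^{-1/2}$. In class $k$, the margin $u=(2k-1)\eta$ is a constant plus independent terms of range at most $\sqrt M$.

Let $F_1(u)=\sigma(-u)$ and $F_2(u)=e^{u/2}\sigma(-u)$. Both satisfy $|F_i'|\le F_i$ and $|F_i''|\le2F_i$. Let $E^{(i)}$ be expectation under $P_k$ reweighted by $F_i(u)$. Applying (A.2) to each term of $u$ gives

$$E^{(i)}u-E_ku=\operatorname{Var}_k(u)\,\{E^{(i)}(\log F_i)'(u)+O(\sqrt M)\}.$$

Since $F_2/F_1$ is increasing, $E^{(2)}u\ge E^{(1)}u$. With $a_k=E^{(1)}\sigma(u)$, this yields

$$E^{(2)}\sigma(-u)\ge\tfrac12-a_k-O(\sqrt M).$$

The two class values of $E^{(1)}u$ sum to $g(\eta)/R=\lambda\|\beta\|_1/R\ge0$. In one class, therefore, $E^{(1)}e^{u/2}\ge1$ by Jensen's inequality. Since $e^{u/2}\sigma(-u)\le\sqrt{\sigma(u)}$, in that class

$$E^{(2)}\sigma(-u)=\frac{E^{(1)}\{e^{u/2}\sigma(-u)\}}{E^{(1)}e^{u/2}}\le\sqrt{a_k}.$$

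Thus $a_k+\sqrt{a_k}\ge\frac12-O(\sqrt M)$, which gives $a_0+a_1\ge1/9$.

Now differentiate $\varphi_l$ and use $\pi_kE_k\sigma'(\eta)=Ra_k$:

$$\varphi_l'(t)=R\{1+O(\sqrt M)\}-\beta_lR(a_0+a_1)\{1+O(\sqrt M)\}.$$

By (A.2), $\beta_l>10$ would give $g(T_l)<0$, and $\beta_l<0$ would give $g(T_l)>0$. Both contradict the KKT conditions.

Finally, $\beta$ is continuous in $\lambda$ and vanishes for large $\lambda$. So $\|\beta\|_\infty$ never reaches $M^{-1/2}>10$, and the bound holds along the whole path.

**Step 2: $|g\{h(T_1,\dots,T_s)\}|\le Cs\lambda$ whenever $h$ is continuously differentiable with $|h|\le1$ and all $|\partial_lh|\le1$ on $\prod_lI_l$.**

Put $\omega=\pi_0\sigma(\eta)(e^D-1)/D>0$, so that $g(V)=E_0(\omega DV)$. The logarithms of $\sigma(x)$ and $(e^x-1)/x$ are 1-Lipschitz. Step 1 therefore gives $|\partial_l\log\omega|\le20$.

Let $\rho=h-\gamma_0-\sum_l\gamma_lT_l$ be the least squares residual under $P_0$ reweighted by $\omega$. The weighted mean of $|\rho|$ is at most one. Because $D$ is affine in $T_1,\dots,T_s$, it is orthogonal to $\rho$, so $g(\rho)=0$. Hence

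$$g(h)=\sum_l\gamma_l\,g(T_l).$$

As in Appendix C, the derivative of $t\mapsto E_0(\omega^t\rho^t)$ vanishes at some $t\in I_l$. At that point,

$$|\gamma_l|\le1+20\,\frac{E_0(\omega^t|\rho^t|)}{E_0\omega^t}\le1+20\{e^{40M}+M(1+|\gamma_l|)\}.$$

So $|\gamma_l|\le C$, and the claim follows from $|g(T_l)|\le\lambda$.

**Step 3: if $\beta_l>0$ and $K=\lambda/\operatorname{Var}_0(T_l)$, then $|\varphi_l'-K|\le K/10$ on $I_l$.**

Write $b=\beta_l$. For $i=1,2$, let $\Gamma_i(t)=\pi_0E_0\{\sigma^{(i)}(\eta^t)(e^{D^t}-1)\}$, where $\sigma^{(i)}$ is the $i$th derivative. We have $\pi_0E_0\{\sigma(\eta^t)e^{D^t}\}=R\{1+O(M)\}$, and $|\sigma^{(i)}|\le\sigma$ for $i\le3$. Therefore

$$\varphi_l'=b\Gamma_1+(1-b)R\{1+O(M)\},\qquad\varphi_l''=b^2\Gamma_2+O(|1-b|R). \tag{D.1}$$

For fixed $t$, the function $h_i=\sigma^{(i)}(\eta^t)/\sigma(\eta)$ and its partial derivatives are bounded by $C$. Since $D^t-D=(1-b)(t-T_l)$, Step 2 gives

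$$\Gamma_i(t)=g(h_i)+O(M|1-b|R)=O(s\lambda+M|1-b|R).$$

By (A.2) and $g(T_l)=\lambda$, we have $\varphi_l'=K$ somewhere on $I_l$. The first equation in (D.1) then gives $|1-b|R\le C(K+s\lambda)$, and the second gives $|\varphi_l''|\le C(K+s\lambda)$. Since $\lambda\le KM^2$,

$$|\varphi_l'-K|\le CK(M+sM^3)\le K/10 .$$

**Step 4: the score of a copy $W$ of $X_l$.**

If $\beta_l=0$, then $\varphi_l(t)=R(e^t-1)$. Inequality (B.3) with $b=t_0=0$ gives $|g(T_W)|<g(T_l)\le\lambda$.

Let $\beta_l>0$ and $d=T_l-T_W$. By (2.1), $E_0\{\varphi_l(T_W)(e^d-1)\}=0$. Hence

$$\lambda-g(T_W)=E_0[\{\varphi_l(T_l)-\varphi_l(T_W)\}d]-E_0\{\varphi_l(T_W)(e^d-1-d)\}.$$

The function $\varphi_l$ has a zero in $I_l$, so $|\varphi_l|\le1.1KM$, and the last term is $O(KM)E_0d^2$. Step 3 now gives

$$0.8\,\frac{E_0d^2}{\operatorname{Var}_0T_l}\le1-\frac{g(T_W)}\lambda\le1.2\,\frac{E_0d^2}{\operatorname{Var}_0T_l}.$$

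By (C2) and (2.1),

$$0<E_0d^2\le e^{2M}E_0(e^{T_l}-e^{T_W})^2\le e^{2M}\operatorname{Var}_0(e^{T_l})\le e^{4M}\operatorname{Var}_0T_l .$$

Thus $g(T_W)/\lambda$ lies in a compact subset of $(-1,1)$ that does not depend on $\lambda$. Proposition 1 shows that the path is copy-free and that $|\iota(W)|<1$. ∎

## Appendix E. Proof of Theorem 4

In this appendix, $\eta$, $g$, and $R$ refer to the full problem (2.2).

*(a)* Suppose that $\beta_j=0$ and $\beta_W\ne0$. Then $\eta=\beta_WT_W+U$, where $U$ is independent of block $j$ given $Y$.

If $\beta_W<0$, then $\sigma(-\eta)$ increases with $T_W$ and $\sigma(\eta)$ decreases. Chebyshev's association inequality and (A.1) give $g(T_W)\ge R(E_1T_W-E_0T_W)\ge0$. This contradicts $g(T_W)=-\lambda$.

If $\beta_W>0$, put $d=T_j-T_W$. We have $E_0(e^d\mid W)=E_1(e^{-d}\mid W)=1$. Jensen's inequality gives $E_1(d\mid W)\ge0\ge E_0(d\mid W)$, strictly with positive probability. By (A.1), $g(d)>0$. Hence $g(T_j)>g(T_W)=\lambda$, again a contradiction.

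*(b)* Take balanced classes and $X\in\{\pm1,\pm2,\pm3\}$, with $f_0(x)=f_1(-x)$ and

$$f_1(1)=\tfrac25,\quad f_1(-1)=\tfrac15,\quad f_1(2)=f_1(3)=\tfrac15-\epsilon,\quad f_1(-2)=f_1(-3)=\epsilon .$$

Let $W_1$ pool $1$ with $2$ and $-1$ with $-2$. Let $W_2$ pool $1$ with $3$ and $-1$ with $-3$. Consider $\eta=(T_{W_1}+T_{W_2})/4$.

The residual mass $r(x)=\{f_1(x)\sigma(-\eta(x))-f_0(x)\sigma(\eta(x))\}/2$ is odd in $x$, so the intercept score is zero. As $\epsilon\to0$, $\eta(1)\to\frac12\log3<\log2=T(1)$, so $r(1)$ tends to some $r_1>0$. Also $r(2)=r(3)=O(\epsilon^{1/4})$, while all transformed features are $O\{\log(1/\epsilon)\}$. Therefore

$$g(T_{W_1})=g(T_{W_2})\to2r_1\log3,\qquad g(T)\to2r_1\log2 .$$

For small $\epsilon$, the KKT conditions hold at $\lambda=g(T_{W_1})$, with strict inequality for the source. Every minimizer thus has predictor $\eta$ and omits the source. Since $1$, $T_{W_1}$, and $T_{W_2}$ are linearly independent, both copies have coefficient $1/4$. ∎

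## Appendix F. Proof of Theorem 5

Let $Q_n$ be the empirical logistic loss built from $\hat T$. With the true transformations, the gradient at the true coefficients is an average of centered variables with finite variance. By (C3) and the Cauchy–Schwarz inequality, using $\hat T$ changes it by $O_p(n^{-1/2})$. So the gradient of $Q_n$ there is $o_p(\lambda_n)$.

The Hessian of $Q_n$ converges in probability to $\mathbf I$, uniformly on shrinking neighborhoods of the true coefficients. This follows from (C3) by truncating the square-integrable transformed features, because $\sigma'$ is bounded and Lipschitz.

Evaluate the source-only objective at $\theta^\circ+\lambda_nu$, subtract its value at $\theta^\circ$, and divide by $\lambda_n^2$. This convex function of $u$ converges in probability to $u^\top\mathbf I_{SS}u/2+e^\top u$. Its minimizers therefore converge to $-\mathbf I_{SS}^{-1}e$.

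At the source-only solution, all source coefficients thus tend to one, and the score of each copy divided by $\lambda_n$ tends to $\iota(W)$. The KKT argument of Proposition 1 gives both conclusions. ∎

## References

Bento, J. and A. Montanari (2009). Which graphical models are difficult to learn? *Advances in Neural Information Processing Systems* 22.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Chatterjee, S., T. Hastie, and R. Tibshirani (2025). Univariate-guided sparse regression. arXiv:2501.18360.

Chyzak, F. and F. Nielsen (2019). A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. arXiv:1905.10965.

Fan, J., Y. Feng, J. Jiang, and X. Tong (2016). Feature augmentation via nonparametrics and selection (FANS) in high-dimensional classification. *Journal of the American Statistical Association* 111, 275–287.

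Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7, 935–952.

Liu, X. and X. Huang (2026). Robust classification with feature selection using non-Gaussian data. *Statistica Sinica*, accepted. doi:10.5705/ss.202026.0193.

Nguyen, X., M. J. Wainwright, and M. I. Jordan (2009). On surrogate loss functions and $f$-divergences. *Annals of Statistics* 37, 876–904.

Ravikumar, P., M. J. Wainwright, and J. D. Lafferty (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics* 38, 1287–1319.

Terner, Z., A. Petersen, and Y. Wang (2025). Discriminative classification with generative features: bridging Naive Bayes and logistic regression. arXiv:2512.01097.

Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2541–2563.
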